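# Implicit Learning of Arbitrary Bounded Functions in Graph Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by the success of implicit models on stiff contact dynamics, we ask how much data is needed to learn in graph distance when the target has no regularity at all. We consider i.i.d. samples of any measurable function into the unit ball of $\mathbb R^m$, and seek a possibly randomized model whose graph can be matched to the true graph at small average cost $\varepsilon$. Let $H=m\log(1/\varepsilon)$. For every known input distribution on a complete separable metric space, this takes no more samples than learning one scalar 1-Lipschitz function to accuracy $c\varepsilon/H$, up to a factor depending only on $m$ and $\varepsilon$. The accuracy $\varepsilon/H$ is optimal up to a constant. The learner averages the predictions made during stochastic descent on a violation loss. When the input distribution is only known to lie in a given family, the corresponding worst-case accuracy is $\varepsilon^{\Theta(m)}$, with random outputs allowed in the lower bound. For standard Gaussian inputs in dimension $d\to\infty$, the sample complexity is $d^{\Theta(H/\varepsilon^2)}$ and the statistical query complexity is $d^{\Theta(H^2/\varepsilon^2)}$. In this Gaussian case, for fixed $m$ and $\varepsilon$, learning takes time polynomial in $d$ even with Gaussian noise of fixed, known variance on both inputs and outputs.

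**Keywords:** implicit learning, graph distance, discontinuous functions, sample complexity

## 1 Introduction

Impacts and friction make the next state of a robot depend steeply, or discontinuously, on its current state. Networks trained on prediction error handle this poorly (Parmar et al., 2021), while implicit models trained on violation losses do well (Pfrommer et al., 2020; Jin et al., 2022). Bianchini et al. (2022) proposed an explanation. Fit should be measured by distance to a graph, which tolerates small input errors, and a violation loss can control this distance while still generalizing.

Their bounds concern a fixed parametric class. They depend on the sensitivity of an embedded optimization problem, and they reach graph distance through a quadratic growth assumption. This leaves open the question behind them:

*Once error is measured in graph distance, how much harder is a discontinuous function to learn than a 1-Lipschitz one?*

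We answer this for the class of all bounded measurable functions.

Earlier work on implicit models gives approximation theorems in graph metrics (Florence et al., 2022; Furuya et al., 2026) and generalization bounds for polynomial argmin models of a given degree (Henrion et al., 2023). Liu et al. (2021) learn joint input–output laws in Wasserstein distance, with sample bounds exponential in the intrinsic dimension. Bizeul and Klartag (2025) show that scalar 1-Lipschitz functions of a Gaussian input take $d^{\Theta(1/\varepsilon^2)}$ samples. Their bound deteriorates with the Lipschitz constant and does not cover discontinuous targets.

By duality, our criterion is outcome indistinguishability (Dwork et al., 2021) against Lipschitz tests. Hu et al. (2022) relate the sample complexity of indistinguishability to metric entropy. Treating each of $M$ discretized outputs separately would require scalar accuracy $\varepsilon/M$, where $M$ is exponential in $m$. Our main technical result replaces $M$ by $\log M$ on every metric probability space.

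### 1.1 Contributions and Outline

Section 2 defines the problem and a toy example. Section 3 compares arbitrary functions with scalar Lipschitz functions, first for a known input distribution (Theorem 1) and then for an unknown one (Theorem 4). Both comparisons come with lower bounds, and they differ exponentially in $m$.

Section 4 treats standard Gaussian inputs. It determines the exponent of $d$ in the sample complexity up to a constant (Theorem 6), gives an algorithm that tolerates sensor noise (Theorem 7), and shows that this algorithm's larger exponent is optimal for statistical queries (Theorem 8). Section 5 discusses limitations. The main proofs are in the appendices.

## 2 Problem Formulation

Inputs lie in a complete separable metric space $(\mathcal X,\rho)$, and outputs lie in the closed unit ball $\mathcal Y\subset\mathbb R^m$. Pairs are compared in the metric $(\rho(x,x')^2+|y-y'|^2)^{1/2}$. The data are i.i.d. from a law $\mathcal D$ with input marginal $\mu$. The main case is $y=f(x)$ for a measurable $f$, but we allow random outputs too.

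A *model* $q$ draws a prediction $\hat y$ given $x$. Let $\mathcal D_q$ be the law of $(x,\hat y)$ when $x\sim\mu$. Without a restricted model class, distance from the data to the model's graph is too weak a criterion, because a dense graph makes it zero. We use the *matched graph distance*
$$W(q)=W_1(\mathcal D,\mathcal D_q),$$
the least expected distance over all couplings of the two laws. For functions this is, up to the choice of product metric, the $TL^1$ distance of García Trillos and Slepčev (2016). If the graphs $G$ and $G_q$ carry $\mathcal D$ and $\mathcal D_q$, then
$$\mathbb E\,\mathrm{dist}((x,y),G_q)\le W(q),\qquad \mathbb E\,\mathrm{dist}((x,\hat y),G)\le W(q).\tag{1}$$
The first quantity is the graph distance of Bianchini et al. The second says that predictions are nearly correct for nearby inputs.

For a family $\mathcal P$ of input distributions we compare two tasks. Learners know $\mathcal P$ and may be randomized.

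**Lipschitz prediction (Lip):** Let $\mathrm{Lip}$ be the set of 1-Lipschitz functions $\phi:\mathcal X\to[-1,1]$. The learner sees $\phi(x_i)$ rounded toward zero to a multiple of $\eta/2$. Let $n_{\rm Lip}(\eta)$ be the least sample size that guarantees $\mathbb E\|\hat\phi-\phi\|_{L^1(\mu)}\le\eta$ for all $\phi\in\mathrm{Lip}$ and $\mu\in\mathcal P$.

**Unrestricted graph learning (graph):** Let $n_{\rm graph}(\varepsilon)$ be the least sample size that guarantees $\mathbb E\,W(q)\le\varepsilon$ for every $\mathcal D$ whose input marginal is in $\mathcal P$.

### 2.1 Notation and Assumptions

The letters $c,C$ denote positive absolute constants that may change between occurrences. Throughout, $0<\varepsilon\le\varepsilon_0$ for a small absolute $\varepsilon_0$, and $H=m\log(1/\varepsilon)$.

Let $\Lambda=\mathcal Y\cap\frac{\varepsilon}{4\sqrt m}\mathbb Z^m$. This is an $\varepsilon/4$-net of $\mathcal Y$, and a volume comparison gives $M:=|\Lambda|\le(20/\varepsilon)^m$. Thus $\log M\le2H$. Let $Q:\mathbb R^m\to\Lambda$ be a nearest-point map.

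An *energy* is a function $h:\mathcal X\times\Lambda\to\mathbb R$. It predicts $\arg\min_\lambda h(x,\lambda)$, with ties broken in a fixed order. Its *violation loss* is
$$l(h;x,y)=h(x,Q(y))-\min_\lambda h(x,\lambda),\tag{2}$$
which is convex in $h$. Up to scale, this is the trainable part of the loss of Bianchini et al. when the implicit variable is the output itself, $h$ is normalized to have minimum zero, and the violation term has small weight.

Our guarantees concern mixtures of the models visited during training. They do not concern minimizers of (2), one of which is $h=0$. If $\mu$ has no atoms, a mixture can be replaced by a single function at arbitrarily small extra cost: partition $\mathcal X$ into small cells and split each cell according to its output probabilities.

Let $\mathrm{Lip}^M$ be the set of energies with every $h(\cdot,\lambda)\in\mathrm{Lip}$, and put
$$\|h\|_\mu=\mathbb E\max_\lambda|h(x,\lambda)|.$$
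Let $\mathsf E_M(\delta)$ be the logarithm of the least size of a $\delta$-net of $\mathrm{Lip}^M$ in this norm, with centers in $\mathrm{Lip}^M$. Then $\mathsf E_1$ is the $L^1(\mu)$ entropy of $\mathrm{Lip}$.

For a $\Lambda$-valued model define $\mathrm{Adv}(q,h)=\mathbb E\,h(x,\hat y)-\mathbb E\,h(x,Q(y))$. Kantorovich–Rubinstein duality says that $W_1$ is the supremum of differences of expectations of bounded 1-Lipschitz functions $g$ (Villani, 2003, Theorem 1.14). Our two laws share their input marginal, and $(g(x,\lambda)-g(x,0))/2\in\mathrm{Lip}^M$. Therefore
$$W(q)\le\frac\varepsilon4+2\sup_{h\in\mathrm{Lip}^M}\mathrm{Adv}(q,h),\qquad|\mathrm{Adv}(q,h)-\mathrm{Adv}(q,h')|\le2\|h-h'\|_\mu.\tag{3}$$

### 2.2 Toy Problem

A point mass falls vertically and hits rough ground at unit speed, at a position $x$ uniform on $[0,1]$. The ground has $N$ facets of equal width, each with an unknown tilt of $\pm\pi/8$. The bounce is elastic, so the outgoing velocity is $f(x)=(\pm1,1)/\sqrt2$, with the sign set by the facet. The number of unknowns, and potentially of discontinuities, grows with $N$.

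## 3 Generalization Bounds

**Theorem 1 (known input distribution).** *Let $\mathcal P=\{\mu\}$.*

*(a) For every $\mathcal X$ and $\mu$,*
$$n_{\rm Lip}(3\varepsilon)\ \le\ n_{\rm graph}(\varepsilon)\ \le\ (C/\varepsilon)^{m+5}\big(1+n_{\rm Lip}(c\varepsilon/H)\big).$$

*(b) For all $m,\varepsilon,n$, there is a finite metric space with uniform $\mu$ on which $n_{\rm Lip}(C\varepsilon/H)\le1$ but $n_{\rm graph}(\varepsilon)>n$.*

*Both lower bounds hold for deterministic targets.*

The upper bound assumes nothing about the slope, the discontinuities or the parameterization of the target. The input space enters only through scalar Lipschitz regression. Part (b) shows that the accuracy $\varepsilon/H$ cannot be relaxed beyond a constant, whatever prefactor is allowed. A prefactor exponential in $m$ is also necessary, since the task includes estimating an arbitrary distribution on $(c/\varepsilon)^m$ well-separated outputs.

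The learner is exponentiated gradient descent on (2). Take a finite set $\mathcal N\subset\mathrm{Lip}^M$ with $|\mathcal N|\ge2$, and let $a=\sqrt{\log|\mathcal N|/(2n)}$. At step $t$, set
$$w_t(g)\propto\exp\Big(a\sum_{s<t}z_s(g)\Big),\qquad h_t=\sum_{g\in\mathcal N}w_t(g)\,g,\qquad f_t(x)=\arg\min_\lambda h_t(x,\lambda),$$
$$z_t(g)=g(x_t,f_t(x_t))-g(x_t,Q(y_t)).$$
The weights sum to one, and $-z_t$ is a subgradient of (2) in the weights. The model $q$ predicts $f_t(x)$ for a uniformly random $t\le n$. This use of iterates follows apprenticeship learning (Syed and Schapire, 2007) and herding (Gelfand et al., 2010).

**Lemma 2.** *If $\mathcal N$ is a $\delta$-net of $\mathrm{Lip}^M$, then*
$$\mathbb E\,W(q)\le\varepsilon/4+4\delta+8\sqrt{2\log|\mathcal N|/n}.$$

The main step is to find a small net.

**Lemma 3.** *For every $\mathcal X$ and $\mu$, every $M\ge2$ and every $0<\delta<1$,*
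$$\mathsf E_M(\delta)\le\frac{CM\log M}{\delta^2}\left(1+\mathsf E_1\!\left(\frac{c\delta}{\log M}\right)\right).$$

The proof builds an approximation in stages. At each stage, $O(\log M)$ scalar Lipschitz functions encode which of the $M$ coordinates has nearly the largest error at each input. Random weights separate this coordinate from the others by a relative margin of order $1/\log M$, so coarse approximations of the scalar functions suffice to decode it. A related logarithmic factor appears in Matoušek's (1997) extrapolation of Poincaré inequalities, which concerns approximation by constants.

Constructing this net requires $\mu$, and the next theorem shows that this requirement is real.

**Theorem 4 (unknown input distribution).**

*(a) For every $\mathcal X$ and every family $\mathcal P$,*
$$n_{\rm Lip}(3\varepsilon)\ \le\ n_{\rm graph}(\varepsilon)\ \le\ (C/\varepsilon)^{m+5}\big(1+n_{\rm Lip}((\varepsilon/20)^{m+1})\big).$$

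*(b) For all $m,\varepsilon$ there is $n_0$ with the following property. For every $n$, some family $\mathcal P$ on a Euclidean space has $n_{\rm Lip}((C\varepsilon)^{1+m/2})\le n_0$ but $n_{\rm graph}(\varepsilon)>n$. The targets in this example have random outputs.*

In particular, a family of input distributions permits learning all bounded functions to every accuracy in $W$ exactly when it permits learning 1-Lipschitz functions to every accuracy in prediction error.

### 3.1 Generalization Bounds for Toy Problem

On $[0,1]$, nearest-neighbor prediction gives $n_{\rm Lip}(\eta)\le C/\eta$. Theorem 1 therefore gives $\mathbb E\,W\le\varepsilon$ from $\mathrm{poly}(1/\varepsilon)$ bounces, for every $N$. Prediction loss favors a different model.

**Proposition 5.** *Let the tilts be independent fair signs and let $n\le N/100$. The constant $\bar y=(0,1)/\sqrt2$ has squared prediction loss $1/2$. Every learner with expected squared prediction loss at most $1/2$ has $\mathbb E\,\mathrm{dist}((x,\hat y),G)>0.6$.*

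*Proof.* Let $U$ be the event that the test facet is unseen, so $p=\mathbb P(U)\ge0.99$. On $U$ the tilt is independent of $\hat y$, which gives
$$\tfrac12\ge\mathbb E\big[|\hat y-y|^2\mathbf 1_U\big]=\tfrac p2+\mathbb E\big[|\hat y-\bar y|^2\mathbf 1_U\big].$$
The last expectation is thus at most $0.005$. Since $\mathrm{dist}((x,\hat y),G)\ge1/\sqrt2-|\hat y-\bar y|$, the mean distance is at least $0.99/\sqrt2-\sqrt{0.005}>0.6$. ∎

Whatever its architecture, a model that does as well as a constant in prediction loss must here predict bounces that never occur.

## 4 Graph Distance in High Dimension

Now let $\mu=\gamma_d$, the standard Gaussian on $\mathbb R^d$, with $d\ge2$. The metric is Euclidean and is not rescaled with $d$.

**Theorem 6.** *There is a finite $C(m,\varepsilon)$ such that, for $d\ge(CH/\varepsilon)^4$,*
$$d^{\,cH/\varepsilon^2}\ \le\ n_{\rm graph}(\varepsilon)\ \le\ C(m,\varepsilon)\,d^{\,CH/\varepsilon^2}.$$
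*The lower bound holds for deterministic targets, even if only $\mathbb E\,\mathrm{dist}((x,\hat y),G)\le\varepsilon$ is required.*

For scalar outputs, passing from 1-Lipschitz functions to all bounded functions thus multiplies the exponent of Bizeul and Klartag by $\Theta(\log(1/\varepsilon))$. The upper bound saves a further factor $H$ in the exponent over Theorem 1. Its constant $C(m,\varepsilon)$ comes from compactness and is not explicit.

### 4.1 Noise in Inputs and Outputs

The learners above enumerate large nets. A perceptron with polynomial energies avoids this.

**Theorem 7.** *Suppose we observe $(x+\sigma\xi,\ y+\sigma\zeta)$, where $(x,y)\sim\mathcal D$, $x\sim\gamma_d$, the noises $\xi,\zeta$ are independent standard Gaussians, and $\sigma\ge0$ is known. A mixture of implicit models with $\mathbb E\,W(q)\le\varepsilon$, measured against the noiseless law $\mathcal D$, can be learned with*
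$$\big(d\,e^{\sigma^2}\big)^{CH^2/\varepsilon^2}$$
*samples and operations. An operation is a real arithmetic step or a draw from a specified one-dimensional density.*

The graph is recovered to accuracy $\varepsilon$ although a typical input is displaced by $\sigma\sqrt d$.

### 4.2 Optimality for Statistical Queries

A statistical query of tolerance $\tau$ is a function $\psi:\mathcal X\times\mathcal Y\to[-1,1]$, answered by any number within $\tau$ of $\mathbb E_{\mathcal D}\psi$ (Kearns, 1998). This models training through approximate averages of bounded gradients, for any loss and architecture.

**Theorem 8.** *Under $\gamma_d$, the perceptron attains $\mathbb E\,W\le\varepsilon$ using $d^{CH^2/\varepsilon^2}$ queries of tolerance $d^{-CH^2/\varepsilon^2}$. If $d\ge(CH/\varepsilon)^4$, no learner using at most $d^{cH^2/\varepsilon^2}$ queries of tolerance $d^{-cH^2/\varepsilon^2}$ guarantees $\mathbb E\,\mathrm{dist}((x,\hat y),G)\le\varepsilon$ for all deterministic targets.*

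## 5 Conclusion

In graph distance, learning an arbitrary bounded function reduces statistically to learning a scalar Lipschitz function at a finer accuracy. How much finer depends on the output dimension, the target accuracy, and whether the input distribution is known. It does not depend on stiffness. For Gaussian inputs the cost is polynomial in the input dimension, with a gap of order $H$ between the sample and query exponents.

These are one-step guarantees for i.i.d. data, and the exponents are too large for direct practical use. A model can also match a graph while predicting individual outcomes poorly, as in the toy problem. It remains open to extend the guarantees to rollouts, to make $C(m,\varepsilon)$ explicit, and to close the gap between $m/2$ and $m$ in Theorem 4.

## Appendix A. Generalization Bound Derivations

### A.1 Proof of Lemma 2

Since $f_t$ minimizes $h_t$, we have $\sum_gw_t(g)z_t(g)\le0$. Also $|z_t(g)|\le2$. By Hoeffding's lemma, $\log\sum_g\exp(a\sum_{s\le t}z_s(g))$ grows by at most $2a^2$ per step. Hence
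$$\max_g\sum_tz_t(g)\le\frac{\log|\mathcal N|}a+2an=2\sqrt{2n\log|\mathcal N|}.$$
Let $\bar z_t$ be the conditional mean of $z_t$ given the earlier samples. Applying Hoeffding's lemma conditionally gives the same bound for $\mathbb E\max_g\sum_t(\bar z_t-z_t)(g)$. Since $\mathrm{Adv}(q,g)=\frac1n\sum_t\bar z_t(g)$,
$$\mathbb E\max_{g\in\mathcal N}\mathrm{Adv}(q,g)\le4\sqrt{2\log|\mathcal N|/n}.$$
Now apply (3). ∎

### A.2 Proof of Lemma 3

We use exponential random shifts (Miller et al., 2013) and output codes (Dietterich and Bakiri, 1995).

Let $\mathcal S=\Lambda\times\{\pm1\}$. For an energy $u$ and $a=(\lambda,s)\in\mathcal S$, write $u_a(x)=s\,u(x,\lambda)$. Set
$$\beta=\log_2(40M),\qquad\eta=\frac{\delta}{12800\beta},\qquad J=\lceil16\log(2M)\rceil.$$
Choose codewords $c(a)\in\{\pm1\}^J$ at pairwise Hamming distance at least $J/4$. They exist because a random pair fails with probability at most $e^{-J/8}$.

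Fix a smallest $\eta$-net of $\mathrm{Lip}$. A *witness* is a map
$$\ell(x)=\arg\max_{a\in\mathcal S}\sum_{j=1}^Jc_j(a)\phi_j(x)$$
with every $\phi_j$ in this net. There are at most $e^{J\mathsf E_1(\eta)}$ witnesses.

**Claim.** For each $u\in\mathrm{Lip}^M$, some witness satisfies
$$\mathbb E\,u_{\ell(x)}(x)\ge0.4\|u\|_\mu-960\beta\eta.\tag{4}$$

*Creating a margin.* Put $S(x)=\max_au_a(x)$, so that $\mathbb ES=\|u\|_\mu$. Let $E_a$ be independent exponentials of mean one, and put
$$v_a(x)=e^{E_a/\beta}\max(u_a(x),0).$$
Let $a^*(x)$ index the largest $v_a(x)$, and let $\Delta(x)$ be its lead over the second largest.

Fix $x$ with $S(x)>0$. For all real $s$ and all $t\ge0$, we have $\mathbb P(E_a\ge s+t)\ge e^{-t}\,\mathbb P(E_a\ge s)$. Condition on the other exponentials and sum over $a$. This shows that the largest of the numbers $\beta\log v_a(x)$ leads by at least $t$ with probability at least $e^{-t}$. Taking $t=1/20$, with probability at least $19/20$ we have
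$$\Delta(x)\ge S(x)\big(1-e^{-1/(20\beta)}\big)\ge\frac{S(x)}{40\beta}.$$

Call $x$ *bad* if $\Delta(x)<S(x)/(40\beta)$. With probability at least $19/20$, all weights $e^{E_a/\beta}$ lie in $[1,2]$. We can therefore fix weights in $[1,2]$ for which
$$\mathbb E[S\,\mathbf 1_{\rm bad}]\le\|u\|_\mu/19.$$

*Encoding the leader.* With an empty maximum taken to be zero, define
$$\psi_j=\tfrac14\Big(\max_{a:\,c_j(a)=1}v_a-\max_{a:\,c_j(a)=-1}v_a\Big).$$
Then $\psi_j\in\mathrm{Lip}$ and $c_j(a^*(x))\psi_j(x)\ge\Delta(x)/4$. Choose $\phi_j$ in the net within $\eta$ of $\psi_j$, and let $\ell$ be the resulting witness.

Suppose $\ell(x)\ne a^*(x)$. The two codewords differ in at least $J/4$ places, and the sum of $c_j(a^*(x))\phi_j(x)$ over those places is nonpositive. Thus $\sum_j|\phi_j(x)-\psi_j(x)|\ge J\Delta(x)/16$. Integrating gives $\mathbb E[\Delta\,\mathbf 1_{\ell\ne a^*}]\le16\eta$, and so
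$$\mathbb E[S\,\mathbf 1_{\ell\ne a^*}]\le\|u\|_\mu/19+640\beta\eta.$$
Everywhere, $u_{a^*}\ge S/2$ and $u_\ell\ge-S$. Hence $\mathbb Eu_\ell\ge\frac12\|u\|_\mu-\frac32\mathbb E[S\,\mathbf 1_{\ell\ne a^*}]$, which proves (4).

*Building the net.* The set $\mathrm{Lip}^M$ is convex and closed in $L^2(\mu;\mathbb R^\Lambda)$. For closedness, pass to an almost everywhere convergent subsequence, extend each limit coordinate to a 1-Lipschitz function, and clip it to $[-1,1]$. Let $\Pi$ be the projection onto this set. Identify a witness with the unit vector $e_\ell$ in this Hilbert space given by $e_\ell(x)=se_\lambda$ when $\ell(x)=(\lambda,s)$.

Given $g\in\mathrm{Lip}^M$, start at $g_0=0$. While $\|g-g_t\|_\mu>\delta$, apply (4) to $u=(g-g_t)/2$. This gives a witness with
$$\langle g-g_t,e_\ell\rangle\ge0.4\delta-1920\beta\eta=\delta/4.$$
Set $g_{t+1}=\Pi(g_t+\frac\delta4e_\ell)$. Since $\Pi$ is nonexpansive and fixes $g$,
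$$\|g-g_{t+1}\|_{L^2}^2\le\|g-g_t\|_{L^2}^2-\delta^2/16.$$
The initial squared distance is at most $M$, so the process stops within $16M/\delta^2$ steps. Its last iterate is within $\delta$ of $g$ and is determined by the sequence of witnesses. Counting sequences gives
$$\mathsf E_M(\delta)\le16M\delta^{-2}\big(1+J\,\mathsf E_1(\eta)\big).\qquad∎$$

### A.3 Proof of Theorem 1

**Upper bound in (a).** We use the counting argument of Benedek and Itai (1991). Take any finite subset of $\mathrm{Lip}$ with pairwise $L^1$ distances above $4\eta$, where $\eta\le1$. A learner with expected error $\eta$ comes within $2\eta$ of each member with probability at least $1/2$. So for some choice of inputs and random seed it does this for half the members. These members have distinct label strings, and each label takes at most $5/\eta$ values. A maximal separated set is a net, so
$$\mathsf E_1(4\eta)\le\log2+n_{\rm Lip}(\eta)\log(5/\eta).$$
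Lemma 2 with $\delta=\varepsilon/8$ gives
$$n_{\rm graph}(\varepsilon)\le\big\lceil2048\,\mathsf E_M(\varepsilon/8)/\varepsilon^2\big\rceil.\tag{5}$$
Combine these with Lemma 3, taking $\eta=c\varepsilon/H$. The prefactor is at most $CMH\varepsilon^{-4}\log(H/\varepsilon)\le(C/\varepsilon)^{m+5}$.

**Lower bound in (a).** This argument works for any family $\mathcal P$. Take $\eta=3\varepsilon$, and give a graph learner the rounded values of $\phi$ as first output coordinate, with the other coordinates zero. The function $|y_1-\phi(x)|$ is $\sqrt2$-Lipschitz and has mean at most $\eta/2$ under $\mathcal D$. So $\mathbb E|\hat y_1-\phi(x)|\le\sqrt2\varepsilon+\eta/2\le\eta$. Return the model's conditional mean of $\hat y_1$.

**Part (b).** There are arbitrarily large 3-regular graphs on which $\mathrm{Var}\,\phi\le C\,\mathbb E_{\{v,v'\}\text{ edge}}(\phi(v)-\phi(v'))^2$ for all $\phi$ (Hoory et al., 2006). Give each edge length $16\varepsilon/H$ and use the path metric. Predicting a single observed label everywhere shows that $n_{\rm Lip}(C\varepsilon/H)\le1$.

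Draw the values $f(v)$ independently and uniformly from $\mathcal Y$. A ball of radius $4\varepsilon$ has at most $K=2\varepsilon^{-0.3m}$ vertices. If the graph has at least $4nK$ vertices, the ball around the test input contains no training input with probability at least $3/4$. In that case its labels are independent of $\hat y$. The probability that one of them lies within $4\varepsilon$ of $\hat y$ is at most $K(4\varepsilon)^m\le1/4$. Thus $\mathrm{dist}((x,\hat y),G)\ge4\varepsilon$ with probability at least $1/2$, and (1) finishes the proof. ∎

### A.4 Proof of Theorem 4(a)

The lower bound was proved above. For the upper bound we combine the random covers of Hopkins et al. (2022) with iterative correction as in Dwork et al. (2021).

Let $\eta=(\varepsilon/20)^{m+1}\le\varepsilon/(16M)$, $n_1=n_{\rm Lip}(\eta)$, $T=\lceil128\log M/\varepsilon^2\rceil$ and $a=\sqrt{2\log M/T}$. Start with $q_1(\cdot\mid x)$ uniform on $\Lambda$. Round $t\le T$ has three steps.

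1. Draw $n_1$ fresh inputs. Run the Lipschitz learner on every possible string of rounded labels, clipping its outputs to $[-1,1]$. Let $\mathcal N_t$ consist of all $M$-tuples of these outputs. Then $\log|\mathcal N_t|\le L:=Mn_1\log(5/\eta)$.
2. Using $n_2=\lceil2048(L+1)/\varepsilon^2\rceil$ fresh samples, choose $g_t\in\mathcal N_t$ maximizing the empirical value of $\mathrm{Adv}(q_t,\cdot)$.
3. Set $q_{t+1}(\lambda\mid x)\propto q_t(\lambda\mid x)e^{-ag_t(x,\lambda)}$.

Any $h\in\mathrm{Lip}^M$ chosen before round $t$ satisfies $\mathbb E\min_{g\in\mathcal N_t}\|h-g\|_\mu\le M\eta$. By Hoeffding's lemma, the largest estimation error in step 2 has mean at most $2\sqrt{2(L+1)/n_2}\le\varepsilon/16$. Taking $h$ to be a near-maximizer of $\mathrm{Adv}(q_t,\cdot)$ gives
$$\mathbb E\sup_h\mathrm{Adv}(q_t,h)\le\mathbb E\,\mathrm{Adv}(q_t,g_t)+\varepsilon/4.$$
For every $x$ and $\lambda'$, the exponential weights bound gives
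$$\sum_t\Big(\sum_\lambda q_t(\lambda\mid x)g_t(x,\lambda)-g_t(x,\lambda')\Big)\le\frac{\log M}a+\frac{aT}2\le\frac{T\varepsilon}8.$$
Put $\lambda'=Q(y)$ and integrate. The average $q$ of $q_1,\dots,q_T$ then has $\mathbb E\sup_h\mathrm{Adv}(q,h)\le3\varepsilon/8$, so $\mathbb E\,W(q)\le\varepsilon$ by (3). The sample size is $T(n_1+n_2)\le(C/\varepsilon)^{m+5}(1+n_1)$. ∎

### A.5 Proof of Theorem 4(b)

**Construction.** Let $\Delta=40\varepsilon$, $K=\lfloor\Delta^{-m}/2\rfloor$ and $s=\Delta/(100\sqrt K)$. Choose outputs $y_{j,b}$, for $j\le K$ and $b=\pm1$, at pairwise distances at least $\Delta$.

Independently draw a uniform index $j\le K$, a uniform $z\in[-1,1]^K$, and $\xi\sim\gamma_d$. The *hint* $w$ records $j$ and all coordinates of $z$ except $z_j$, rounded to multiples of $1/K$. Encode its finitely many values as distinct numbers in $[0,s]$. Set
$$x=(v,w),\qquad v=\Delta Ua+s\xi,\qquad y=y_{j,\operatorname{sign}z_j}.$$
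In case 1 we take $a=z$, and in case 2 we take $a=e_j$. The family $\mathcal P$ contains the input laws of both cases, for all $U\in\mathbb R^{d\times K}$ with singular values in $[1/2,2]$.

**Lipschitz functions are easy.** For $\phi\in\mathrm{Lip}$, the function $\bar\phi(a)=\mathbb E_\xi\,\phi(\Delta Ua+s\xi,0)$ is $2\Delta$-Lipschitz. The Gaussian Poincaré inequality gives $\mathbb E|\phi(x)-\bar\phi(a)|\le2s$.

In case 2, $\bar\phi(a)$ is a function of $w$. In case 1, the Poincaré inequality on $[-1,1]$ shows that averaging out $z_j$ changes $\bar\phi$ in mean square by at most $K^{-1}\mathbb E|\nabla\bar\phi|^2\le4\Delta^2/K$. Rounding the other coordinates changes it by at most $2\Delta/\sqrt K$.

In both cases, $\phi$ is therefore within $5\Delta/\sqrt K$ of a function of $w$ in $L^1$. Predict the first label seen with the same hint, or zero if there is none. This attains any accuracy $\eta\ge40\Delta/\sqrt K$ with a sample size independent of $d$ and $U$. Finally, $40\Delta/\sqrt K\le(C\varepsilon)^{1+m/2}$.

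**Graphs are hard.** Fix $n$ and let $d\to\infty$. Draw $U$ with independent $N(0,1/d)$ entries, so it is admissible with probability $1-o(1)$. Condition on the pairs $(j,z)$ of the $n$ training samples and one test sample, and let $A$ be the Gram matrix of their vectors $a$. The $d$ rows of $(v_1,\dots,v_{n+1})$ are then independent with law $N(0,s^2I+\Delta^2A/d)$. Their total relative entropy with respect to pure noise is $O(1/d)$.

Both cases are thus within total variation $o(1)$ of one null experiment, in which every $v$ is pure noise. Let $y_{\hat\jmath,\hat b}$ be the listed output nearest to $\hat y$, and let $p$ be the null probability that $\hat\jmath=j$. Let $\Gamma$ be the set of possible pairs $(\Delta a,y)$ in the case at hand.

- In case 2, $\mathrm{dist}((\Delta a,\hat y),\Gamma)\ge\Delta/2$ whenever $\hat\jmath\ne j$. This has null probability $1-p$.
- In case 1, the same bound holds whenever $\hat\jmath=j$ and $\hat bz_j\le-1/2$. This has null probability $p/4$, since $z_j$ is independent of everything observed.

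In one of the two cases, the mean distance is therefore at least $\Delta/10-o(1)$. The function $\mathrm{dist}((U^+v,y),\Gamma)$ is 2-Lipschitz in $(x,y)$, where $U^+$ is the pseudoinverse. Also $\mathbb E|U^+v-\Delta a|\le2s\sqrt K=\Delta/50$. Hence
$$2\,\mathbb E\,W\ge\Delta/10-2\Delta/50-o(1)=2.4\varepsilon-o(1).$$
This holds uniformly over learners, so a large enough $d$ proves the claim. ∎

## Appendix B. Upper Bounds for Section 4

We use the Maurey–Pisier rotation (Pisier, 1986). For independent standard Gaussians $x,z$, put $x_s=x\cos s+z\sin s$. Then $x_s$ and $\dot x_s$ are independent standard Gaussians, and $\phi(x_\theta)-\phi(x)=\int_0^\theta\nabla\phi(x_s)\cdot\dot x_s\,ds$. For $M$ vector fields with $|V_\lambda|\le a$, conditioning on $x_s$ gives
$$\mathbb E\max_\lambda|V_\lambda(x_s)\cdot\dot x_s|\le a\sqrt{2\log(2M)}.\tag{6}$$
The operator $T_\theta\phi(x)=\mathbb E_z\phi(x_\theta)$ preserves $\mathrm{Lip}$ and multiplies Hermite components of degree $j$ by $\cos^j\theta$. For $\phi\in\mathrm{Lip}$, the rotation also gives $\|\phi-T_\theta\phi\|_2\le\theta$.

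### B.1 Proof of the Upper Bound in Theorem 6

By (5), it suffices to prove the following lemma. The decomposition in its proof is a limiting form of the regularity lemmas of De and Servedio (2014) and Kane (2017), and we prove the form we need.

**Lemma 9.** *Let $M\ge2$, $0<\delta<1$ and $k=\lceil200\log(2M)/\delta^2\rceil$. Under $\gamma_d$, we have $\mathsf E_M(\delta)\le C(M,\delta)(d+1)^k$ for all $d$.*

*Proof.* List as $G_1,G_2,\dots$ all $M$-tuples of rational polynomials in finitely many variables. The *level* of $h$ is the least $b$ such that $\|h-G_b(P^1,P^2,\dots)\|_\mu\le\delta/4$ for some polynomials $P^j$ on $\mathbb R^d$ of degree at most $k$ and $L^2$ norm at most 2. It is infinite if there is no such $b$.

We will show that levels are bounded uniformly over $d$ and $h\in\mathrm{Lip}^M$. To see that this suffices, recall hypercontractivity: $\|P\|_p\le(p-1)^{\deg P/2}\|P\|_2$ for $p\ge2$. With Hölder's inequality, it makes each map $P\mapsto G_b(P)$ Lipschitz on the allowed set, with a constant independent of $d$. Each $P^j$ ranges over a ball of dimension at most $(d+1)^k$. Covering these balls gives a $\delta/2$-cover of the stated size. Moving its centers into $\mathrm{Lip}^M$ at most doubles the radius.

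Suppose instead that $h^{(i)}$, on $\mathbb R^{d_i}$, has level above $i$. Take all limits along a nonprincipal ultrafilter. Let $\mathcal A_a$ be the Hilbert space of $L^2$-bounded sequences of polynomials of pure Hermite degree $a$, modulo sequences with limiting norm zero. By hypercontractivity, $PP'$ and $\nabla P\cdot\nabla P'$ are well defined on the algebraic direct sum $\mathcal A=\bigoplus_a\mathcal A_a$, and are continuous in bounded degree.

For $a\ge1$, call $P\in\mathcal A_a$ *primitive* if it is orthogonal to all products in $\mathcal A_r\cdot\mathcal A_{a-r}$ with $0<r<a$.

*Step 1: polynomials in primitives are dense in each $\mathcal A_{\le K}$.* The space $\mathcal A_K$ is the sum of its primitives and the closed span of the degree-$K$ components of products. Each such component is a product of lower-degree elements minus an element of $\mathcal A_{\le K-1}$. Induction on $K$ proves the statement, with approximants in $\mathcal A_{\le K}$.

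*Step 2: primitives $P\in\mathcal A_a$ and $P'\in\mathcal A_b$ satisfy*
$$\nabla P\cdot\nabla P'=a\langle P,P'\rangle\quad\text{in }\mathcal A.\tag{7}$$
Assume $a\ge b$. Write $P=I_a(p)$ and $P'=I_b(p')$ as multiple Wiener integrals of symmetric tensors. The product formula (Nourdin and Peccati, 2012, Chapter 2) states that
$$I_a(p)I_b(p')=\sum_{r=0}^{b}r!\binom ar\binom brI_{a+b-2r}(p\,\tilde\otimes_r\,p'),$$
where $\tilde\otimes_r$ contracts $r$ indices and symmetrizes.

In particular, $\mathbb E[P\,I_r(s)I_{a-r}(t)]=a!\langle p,s\otimes t\rangle$. For each $i$, choose unit tensors $s,t$ maximizing the right side. Primitivity then shows that $p$, viewed as a matrix with $r$ and $a-r$ indices, has operator norm tending to zero for $0<r<a$. Hence $\|p\otimes_rp'\|\to0$ for these $r$.

By the product formula again, $\nabla P\cdot\nabla P'$ is a fixed linear combination of the terms with $1\le r\le b$. Only $r=a=b$ can survive, and that term is constant. Taking expectations gives (7).

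*Step 3: primitives are Gaussian in the limit.* Let $P=(P^1,\dots,P^N)$ be orthonormal primitives of degrees $k_1,\dots,k_N$. For a polynomial $F$, integration by parts and (7) give
$$\lim\mathbb E[P^jF(P)]=k_j^{-1}\lim\mathbb E[\nabla P^j\cdot\nabla(F(P))]=\lim\mathbb E[\partial_jF(P)].$$
This recursion determines all moments. So $P$ converges to $\gamma_N$ in law, with all moments converging. Also, by (7),
$$|\nabla(F(P))|^2=\sum_jk_j(\partial_jF)^2(P)\quad\text{in }\mathcal A.\tag{8}$$

*Step 4: removing primitives of high degree.* Fix a small $\tau>0$ and write $h_\lambda=h^{(i)}(\cdot,\lambda)$. The function $T_\tau h_\lambda$ is 1-Lipschitz and within $\tau$ of $h_\lambda$ in $L^2$. Truncating it at a degree depending only on $\tau$ changes it and its gradient by at most $\tau$ in $L^2$.

Apply Step 1, and orthonormalize the finitely many primitives used within each degree. We obtain $P$ as in Step 3 and rational polynomials $F_\lambda$ with
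$$\lim\|h_\lambda-F_\lambda(P)\|_2\le3\tau,\qquad\lim\|\nabla T_\tau h_\lambda-\nabla(F_\lambda(P))\|_2\le3\tau.$$
By (8) and Step 3,
$$\mathbb E_{\gamma_N}\Big[\Big(\big(\textstyle\sum_jk_j(\partial_jF_\lambda)^2\big)^{1/2}-1\Big)_+^2\Big]\le9\tau^2.$$
The gradient of $F_\lambda$ in the variables with $k_j>k$ is therefore the sum of a field bounded by $k^{-1/2}$ and a field of $L^2$ norm at most $3\tau$.

Let $\bar F_\lambda$ be the Gaussian average of $F_\lambda$ over those variables. Rotate only those variables through an angle $\pi/2$ and use (6):
$$\mathbb E_{\gamma_N}\max_\lambda|F_\lambda-\bar F_\lambda|\le\frac\pi2\Big(\sqrt{2\log(2M)/k}+3\tau\sqrt M\Big).$$
For small $\tau$ it follows that
$$\lim\|h^{(i)}-\bar F(P)\|_\mu\le\pi\delta/20+8\tau\sqrt M<\delta/4.$$
Gaussian moments are integers, so $\bar F$ is rational, say $\bar F=G_b$. It involves only primitives of degree at most $k$. Thus infinitely many $h^{(i)}$ have level at most $b$, a contradiction. ∎

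### B.2 Proof of Theorem 7 and the Upper Bound in Theorem 8

**Polynomial energies.** Let $\theta=\varepsilon/(16\sqrt{2\log(2M)})$ and
$$k=\lceil2\theta^{-2}\log(16\sqrt M/\varepsilon)\rceil=O(H^2/\varepsilon^2).$$
For $h\in\mathrm{Lip}^M$, (6) gives $\|h-T_\theta h\|_\mu\le\varepsilon/16$. Truncation at degree $k$ adds at most $\sqrt Me^{-k\theta^2/2}\le\varepsilon/16$.

Let $\Phi(x)$ list the $D\le(d+1)^k$ orthonormal Hermite polynomials of degree at most $k$. We have shown that $h$ is within $\varepsilon/8$ of an energy $\langle\vartheta,e_\lambda\otimes\Phi(x)\rangle$ with $|\vartheta|\le\sqrt M$.

**The perceptron.** Let $\lambda^*\in\Lambda$ be a random rounding of $y$ with $\mathbb E|\lambda^*-y|\le3\varepsilon/8$. Put $u=\mathbb E[e_{\lambda^*}\otimes\Phi(x)]$. Suppose we have independent vectors $u_t$ with $|\mathbb Eu_t-u|\le\beta:=\varepsilon/(64\sqrt M)$.

Start at $\vartheta_1=0$, and let $f_t$ be the argmin predictor of the energy with parameter $\vartheta_t$. Simulate $x'_t\sim\gamma_d$ and update
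$$z_t=e_{f_t(x_t')}\otimes\Phi(x'_t)-u_t,\qquad\vartheta_{t+1}=\vartheta_t+z_t.$$
Let $R^2$ bound $\mathbb E|z_t|^2$, and put $\bar z_t=\mathbb E_x[e_{f_t(x)}\otimes\Phi(x)]-u$.

Since $f_t$ minimizes its energy, $\langle\vartheta_t,\bar z_t\rangle\le0$. So $a_t=(\mathbb E|\vartheta_{t+1}|^2)^{1/2}$ satisfies $a_t^2\le(a_{t-1}+\beta)^2+R^2$. By induction, $a_n\le R\sqrt n+\beta n$. The sum $\sum_t\bar z_t$ differs from $\vartheta_{n+1}$ by a martingale of $L^2$ norm at most $R\sqrt n$ and a bias of norm at most $\beta n$. Therefore
$$\mathbb E\Big|\frac1n\sum_t\bar z_t\Big|\le\frac{2R}{\sqrt n}+2\beta.$$
Let $q$ be the uniform mixture of the $f_t$. The argument for (3), with $\lambda^*$ in place of $Q(y)$, gives
$$\mathbb E\,W(q)\le\frac{3\varepsilon}8+\frac\varepsilon2+4\sqrt M\Big(\frac R{\sqrt n}+\beta\Big).$$
This is at most $\varepsilon$ for $n=\lceil4096MR^2/\varepsilon^2\rceil$. It remains to construct the $u_t$.

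**From statistical queries.** Take $\lambda^*=Q(y)$. For each coordinate of $u$, clip the corresponding feature at $\pm\tau^{-1/2}$, rescale it, and query it with tolerance $\tau$. The total error in that coordinate is at most $2\sqrt\tau$. So $MD$ queries with $\tau=\beta^2/(4MD)$ give one vector that serves as every $u_t$, with $R\le3\sqrt D$.

**From noisy samples.** Write the observation as $(\tilde x,\tilde y)$ and let $r=(1+\sigma^2)^{-1/2}$. The vector $r\tilde x$ is standard Gaussian with correlation $r$ to $x$. Hence $\tilde\Phi_\alpha=r^{-|\alpha|}\Phi_\alpha(r\tilde x)$ satisfies
$$\mathbb E[\tilde\Phi\mid x]=\Phi(x),\qquad\mathbb E|\tilde\Phi|^2\le(1+\sigma^2)^kD.$$

For the output we use a deconvolution kernel (Stefanski and Carroll, 1990). Fix an even Schwartz probability density $\kappa$ whose Fourier transform is supported in $[-1,1]$. Let $v\in\mathbb R^m$ have independent coordinates of density $b\kappa(bt)$, with $b=C\sqrt m/\varepsilon$ chosen so that $\mathbb E|v|\le\varepsilon/16$. Then $\lambda^*=Q(y+v)$ satisfies $|\lambda^*-y|\le\varepsilon/4+2|v|$, as required.

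Let $\tilde\kappa$ have Fourier transform $\hat\kappa(\omega/b)e^{\sigma^2\omega^2/2}$. Its convolution with $N(0,\sigma^2)$ is $b\kappa(bt)$. Rescaling and using $\|g\|_1\le C(\|\hat g\|_2+\|\hat g'\|_2)$ gives $\|\tilde\kappa\|_1\le Ce^{\sigma^2b^2}$.

Put $A=\|\tilde\kappa\|_1^m$. Draw $\tilde v$ from $|\tilde\kappa|^{\otimes m}/A$, and set
$$u_t=A\,\operatorname{sign}\big(\tilde\kappa^{\otimes m}(\tilde v)\big)\,e_{Q(\tilde y+\tilde v)}\otimes\tilde\Phi.$$
The input and output noises are independent, so $\mathbb Eu_t=u$. We may take
$$R^2=4A^2(1+\sigma^2)^kD\le(de^{\sigma^2})^{CH^2/\varepsilon^2}.$$
Each step takes $\mathrm{poly}(M,D,m)$ operations. ∎

## Appendix C. Lower Bounds for Section 4

Let $B=\lfloor m\log_2(1/(8\varepsilon))\rfloor$, so $B=\Theta(H)$. Choose outputs $y_b$, for $b\in\mathbb F_2^B$, at pairwise distances at least $8\varepsilon$. Let $y_{\hat b}$ be the one nearest to $\hat y$. Every other $y_b$ is at least $4\varepsilon$ from $\hat y$.

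Let $\omega_i$ be $2\pi$ times the standard normal distribution function at $x_i$. The $\omega_i$ are independent uniform angles, and $x\mapsto\omega$ is 3-Lipschitz. Write $\omega_S=\sum_{i\in S}\omega_i$.

### C.1 Proof of the Lower Bound in Theorem 6

Take $B$ disjoint blocks of $d'=\lfloor d/B\rfloor$ coordinates. Let $N=\binom{d'}k$, with $k$ chosen below. On each block define an independent random function
$$u(\omega)=N^{-1/2}\sum_{|S|=k}(a_S\cos\omega_S+a'_S\sin\omega_S),$$
with independent standard Gaussian coefficients. The signs of these $B$ functions give the bits $b(x)$, and $f(x)=y_{b(x)}$.

**The bits are stable.** At each $\omega$, we have $u(\omega)\sim N(0,1)$, and the $j$th derivative tensor satisfies $\mathbb E\|\nabla^ju\|_F^2=k^j$. Put $r=c_0/\sqrt k$. The Taylor series gives
$$\mathbb E\sup_{|\omega'-\omega|\le3r}|u(\omega')-u(\omega)|\le e^{3c_0}-1.$$
Call a bit *stable* at $x$ if it is unchanged whenever its block moves by at most $r$. By Markov's inequality, a bit is unstable with probability at most $t+(e^{3c_0}-1)/t$ for every $t>0$. Fix $c_0$ so that this can be made at most $0.01$.

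**The bits are unpredictable.** Give the learner the exact values of every $u$ at the training inputs. In one block, this reveals the projection of the coefficient vector onto a subspace of dimension at most $n$. The test feature vector is a unit vector in $\mathbb R^{2N}$ with second moment matrix $I/(2N)$. The length $\varrho$ of its projection onto that subspace thus satisfies $\mathbb E\varrho^2\le n/(2N)$.

Given the inputs, the best guess of the sign succeeds with probability $\frac12+\frac1\pi\arcsin\varrho\le\frac12+\frac\varrho2$. If $n\le N/50$, its mean is at most $0.55$.

Let $Z$ count the bits that are stable at $x$ and wrong in $\hat b$. Then $\mathbb EZ\ge0.44B$. Any $x'$ with $b(x')=\hat b$ has $|x'-x|\ge r\sqrt Z$. Choose $k=\lfloor c_0^2B/(16\varepsilon^2)\rfloor$, so that $r\sqrt B\ge4\varepsilon$. Then
$$\mathbb E\,\mathrm{dist}((x,\hat y),G)\ge4\varepsilon\,\mathbb E\sqrt{Z/B}\ge1.76\,\varepsilon.$$
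Finally, $N/50\ge(d'/k)^k/50\ge d^{cH/\varepsilon^2}$ when $d\ge(CH/\varepsilon)^4$. ∎

### C.2 Proof of the Lower Bound in Theorem 8

We mix stable bits with a linear code and then use orthogonality, as in Blum et al. (1994).

Let $L=16B$. Fix $A\in\mathbb F_2^{B\times L}$ such that $v^\top A$ has weight at least $4B$ for every $v\ne0$. A random matrix fails with probability at most $2^Be^{-2B}<1$. Fix $\alpha\in(0,1/4)$ such that the binary entropy of $2\alpha$ is at most $1/32$. Put
$$c_0=\alpha/20,\qquad k=\lfloor c_0^2\alpha L/(16\varepsilon^2)\rfloor,\qquad r=c_0/\sqrt k.$$
Draw uniformly random disjoint $k$-sets $S_1,\dots,S_L\subset[d]$ and an independent uniform $b_0\in\mathbb F_2^B$. Define
$$t_i(x)=\mathbf 1\{\cos\omega_{S_i}<0\},\qquad f(x)=y_{At(x)+b_0}.$$

**Queries reveal almost nothing.** Let the null law pair $x$ with an independent uniform $y_b$. Expand a query as $\psi(x,y_b)=\sum_v\psi_v(x)(-1)^{v\cdot b}$, so that $\sum_v\|\psi_v\|_2^2\le1$. Its true mean minus its null mean is
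$$\sum_{v\ne0}\langle\psi_v,\chi_v\rangle,\qquad\chi_v=(-1)^{v\cdot(At+b_0)}.$$

Let $T_v$ be the union of the $S_i$ with $(v^\top A)_i=1$. The function $\chi_v$ depends only on the coordinates in $T_v$, and has mean zero in each of them when the others are fixed. The spaces of such functions, for distinct coordinate sets, are mutually orthogonal. The set $T_v$ is uniform among sets of its size, which lies between $4Bk$ and $16Bk\le d/2$. Therefore
$$\mathbb E\Big(\sum_{v\ne0}\langle\psi_v,\chi_v\rangle\Big)^2\le2^B\binom d{4Bk}^{-1}\le2^Bd^{-2Bk},$$
where we used $d\ge(4Bk)^2$.

Suppose the number of queries and the inverse tolerance are both at most $d^{Bk/2}$. Run the learner with null answers, so that its queries and its model are independent of $f$. By Markov's inequality and a union bound, all these answers are also valid for $f$ with probability at least $1-2^Bd^{-Bk/2}\ge0.99$.

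**The null model is far from the graph.** Moving the coordinates in $S_i$ by at most $r$ moves $\omega_{S_i}$ by at most $3c_0$. So bit $i$ is unstable under such moves with probability at most $2c_0$. With probability at least $0.9$, at most $\alpha L$ bits are unstable.

A displacement of length at most $4\varepsilon\le r\sqrt{\alpha L}$ then changes at most $2\alpha L$ bits in total. By the choice of $\alpha$, $f$ takes at most $2^{L/32}=2^{B/2}$ values on that ball. Since $b_0$ is uniform and independent of $(x,\hat y,S_1,\dots,S_L)$, the value $y_{\hat b}$ is among them with probability at most $2^{-B/2}\le0.1$.

Consider the oracle that gives the null answer whenever it is valid. Against it, $\mathrm{dist}((x,\hat y),G)\ge4\varepsilon$ with probability at least $0.79$. Since $Bk=\Theta(H^2/\varepsilon^2)$, the theorem follows. ∎
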